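# Univariate conformal IDR has worst-case thickness of order $n^{-3/7}$ for i.i.d. data with bounded conditional density on $[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal isotonic distributional regression (IDR) issues a band of distribution functions that contains a calibrated forecast. The largest vertical width of the band, called its thickness, has been proposed as a measure of epistemic uncertainty. Allen et al. (2025) bound the expected width at each fixed threshold by $14n^{-1/6}$. We determine how small the thickness itself must be, for one real covariate without ties. It can equal one at every sample size, even for i.i.d. data. Under exchangeability, its expectation is $O(\sqrt{\mathbb E\ell/n})$, where $\ell$ is the length of the longest increasing subsequence of the sample, and this order is attained. Our main result concerns i.i.d. data whose outcome lies in $[0,1]$ and has conditional density at most $M$, with $2\le M\le n^{1-\varepsilon}$. Here the worst-case expected thickness has exact order $\min\{M^{4/7}n^{-3/7},(M/n)^{2/5}\}$, which is $n^{-3/7}$ for fixed $M$. If the outcome is also stochastically increasing in the covariate, the order becomes $(M/n)^{1/2}$, up to logarithmic factors.

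## 1 Introduction

A predictive system reports a lower and an upper bound for the distribution function of a future outcome. Conformal predictive systems are built so that a calibrated forecast lies between these bounds (Vovk et al., 2019). Allen et al. (2025) showed that every distributional regression method that is calibrated in-sample gives rise to such a system. Applying this to isotonic distributional regression (IDR; Henzi et al., 2021), they obtained *conformal IDR*, which extends the Venn–Abers predictors of Vovk and Petej (2014) to real-valued outcomes.

The calibrated forecast inside the band depends on the unobserved outcome. A forecaster who issues another distribution function from the band knows only that the two differ by at most the *thickness* of the band in Kolmogorov distance. Allen et al. (2025) propose to report the thickness as a measure of epistemic uncertainty, and Jonkers and Ziegel (2026) use the width of the band in the same way under distribution shift. It therefore matters whether, and how fast, the thickness tends to zero.

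Theorem 6 of Allen et al. (2025) bounds the expected width at each fixed threshold by $14n^{-1/6}$. Its proof uses a bound of Dimitriadis et al. (2023) on the number of pieces of binary isotonic regression, which Rossellini et al. (2026) have since made sharp. Manokhin (2026) gives a sharp oracle inequality of order $n^{-1/2}$ for Venn–Abers predictors. Gavrilopoulos and Ziegel (2026) show, under structural assumptions, that related intervals for the conditional mean shrink. These results concern a single isotonic regression problem, whereas the thickness is a maximum over as many as $n+1$ of them. Estimation rates for IDR that are uniform in the threshold are known under stochastic monotonicity and smoothness in the covariate (Mösching and Dümbgen, 2020), but the calibration guarantee is meant to be used without these assumptions.

We show that maximizing over thresholds changes the rate. Without further assumptions, the thickness need not decrease at all. For i.i.d. data with a real, continuously distributed covariate and an outcome in $[0,1]$ whose conditional density is bounded by a fixed $M\ge2$, the worst-case expected thickness has order $n^{-3/7}$. On this class, the rate $n^{-1/6}$ can thus be improved to $n^{-3/7}$, uniformly over thresholds, and no further. Adding the isotonicity assumption behind IDR improves the exponent to $1/2$, up to logarithms. A violation of isotonicity therefore leaves calibration intact but can cost a power of $n$ in thickness.

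Section 2 recalls the definitions and treats exchangeable data. Section 3 contains the main theorem, the distribution that attains it, and the isotonic case. Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2 The thickness of conformal IDR

### 2.1 Definitions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be training pairs, and let $x=X_{n+1}$ be the new covariate. Throughout, the covariates are real and almost surely distinct. For a threshold $t$ and $z\in\{0,1\}$, let $f_z(t)$ be the value at $x$ of the increasing least squares fit to

$$
(X_1,\mathbf 1\{Y_1>t\}),\ \dots,\ (X_n,\mathbf 1\{Y_n>t\}),\ (x,z).
$$

We call the second coordinates *labels*. The conformal IDR band has bounds $\Pi_\ell=1-f_1$ and $\Pi_u=1-f_0$.

**Definition 1.** The *thickness* of conformal IDR is $T_n=\max_t\{f_1(t)-f_0(t)\}$.

Allen et al. (2025, Definition 2) disregard finitely many thresholds in this maximum. This makes no difference here, because $f_0$ and $f_1$ are right-continuous step functions. The thickness is unchanged by strictly increasing transformations of either coordinate.

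**Example 1.** Let the $X_j$ be i.i.d. uniform and let $Y_j=X_j$. For every $t$ near $x$, the labels are zero to the left of $x$ and one to its right. Either choice of $z$ gives an increasing sequence, so $f_z(t)=z$. Hence $T_n=1$ almost surely, for every $n$.

**Remark 2.1.** The inequality displayed in Theorem 6 of Allen et al. (2025) is for a fixed threshold, and Example 1 does not contradict it. The example does show that the accompanying conclusion, that the thickness tends to zero, requires an assumption.

### 2.2 Exchangeable data

The sample in Example 1 is increasing. The next result shows that the expected thickness can remain large only if the sample has long increasing subsequences. Let $\ell$ be the largest number of the $n+1$ pairs that form a sequence strictly increasing in both coordinates.

**Theorem 1.** *If $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ are exchangeable, with distinct real covariates, then*

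$$
\mathbb E\,T_n\le 16\sqrt{\frac{\mathbb E\,\ell}{n+1}} .
$$

*For each integer $2\le K\le n+1$, there is such a sequence whose outcomes take at most $K$ values, so that $\ell\le K$, and for which $\mathbb E\,T_n\ge\frac16\sqrt{K/(n+1)}$.*

**Remark 2.2.** With $K=2$, the worst-case expected width at a fixed threshold has order $n^{-1/2}$. This is the order of the excess loss in Manokhin (2026), and our interest is in the dependence on $\ell$. It follows that the lower bound of $n^{-1/3}$ mentioned after Theorem 6 of Allen et al. (2025) cannot hold for this width.

**Remark 2.3.** For i.i.d. pairs with a Lebesgue density, Theorem 1 gives $\mathbb E\,T_n\to0$. Indeed, after mapping to the unit square, an increasing sequence meets fewer than $2m$ squares of the $m\times m$ grid. The law of large numbers gives $\limsup\ell/n\le\sup\{P(A):\operatorname{area}(A)\le2/m\}$, which tends to zero as $m\to\infty$.

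## 3 Bounded conditional densities

### 3.1 The exact worst-case rate

Let $\mathcal P_M$ be the set of laws on $[0,1]^2$ under which $X$ is uniform and $Y$ has conditional density at most $M$ given $X$. By invariance, upper bounds for this class also hold for any continuous covariate distribution, and for any law with continuous marginals and copula density at most $M$. Define

$$
r(n,M)=\min\Big\{M^{4/7}n^{-3/7},\ (M/n)^{2/5}\Big\}.
$$

The first term is the smaller one when $M\le n^{1/6}$.

**Theorem 2.** *For each $\varepsilon>0$ there are $c,C>0$ such that, for i.i.d. data and $2\le M\le n^{1-\varepsilon}$,*

$$
c\,r(n,M)\le\sup_{P\in\mathcal P_M}\mathbb E_P\,T_n\le C\,r(n,M).
$$

*Moreover, $\mathbb P_P(T_n\ge\delta)\le C\{r(n,M)/\delta\}^{3/2}$ for all $P\in\mathcal P_M$ and $\delta>0$.*

No monotonicity or continuity in the covariate is assumed. The upper bound starts from the observation that a wide band forces a cumulative sum process to have two almost equal minima close to $x$, one on each side. Such near ties are unlikely, because the sum of the labels between them is not concentrated. This is the principle behind the isolation lemma of Mulmuley et al. (1987) and the winner-gap bounds of Beier and Vöcking (2006). We need it for all thresholds simultaneously, and obtain this through a recursion over length scales.

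### 3.2 An extremal distribution

**Example 2.** Fix an integer $J\ge1024$ and $0<p\le1/8$. Put $q=p/\sqrt J$ and $t_i=1/2+i/(4J)$. Let $X$ be uniform, with first two digits $j$ and $i$ in base $J$, so that $\lfloor J^2X\rfloor=jJ+i$. We say that $X$ lies in cell $i$ of window $j$. Given $X$, let $Y$ be uniform on

$$
\begin{cases}
[3/4,1] & \text{with probability } p(1+j/J),\\
[t_i,t_{i+1}] & \text{with probability } q,\\
[0,1/2] & \text{otherwise.}
\end{cases}
$$

The first digit of $X$ determines a weak increasing trend, and the outcome occasionally reveals the second digit. The conditional density is at most $\max\{2,4p\sqrt J\}$.

The following heuristic explains the exponent; Appendix A.3 contains the proof. If $p$ is a large multiple of $J^3/n$, the trend is just strong enough for IDR to separate neighbouring windows. At threshold $t_i$, the exceedance probability has an upward step of height $q$ at cell $i$ of every window. This step is just strong enough to hold a jump of the fit within one cell. As the threshold rises, the jump travels through the window and passes a typical new covariate, which produces a width of order $J^2/n$. The density bound permits $J^{7/2}\asymp nM$, giving $J^2/n\asymp M^{4/7}n^{-3/7}$. For $M>n^{1/6}$, we place several copies of the example along the diagonal.

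### 3.3 Stochastically increasing outcomes

Example 2 violates the isotonicity assumption of IDR, and for fixed $M$ this is necessary to reach the order $n^{-3/7}$. Let $\mathcal P_M^\uparrow$ consist of the laws in $\mathcal P_M$ for which $P(Y>t\mid X=x)$ is increasing in $x$ for every $t$.

**Theorem 3.** *For each $\varepsilon>0$ there are $c,C>0$ such that, for i.i.d. data and $2\le M\le n^{1-\varepsilon}$,*

$$
c\sqrt{M/n}\le\sup_{P\in\mathcal P_M^\uparrow}\mathbb E_P\,T_n\le C\sqrt{M/n}\,(\log n)^{11}.
$$

**Remark 3.1.** The proof gives faster rates in smoother isotonic models. Consider $X\sim\mathcal N(0,1)$ and $Y\mid X\sim\mathcal N(X,1)$, the illustration used by Allen et al. (2025). Appendix A.5 shows that $\mathbb E\,T_n\le Cn^{-2/3}(\log n)^{10}$ in this case.

## 4 Discussion

The calibration guarantee of conformal IDR holds for every exchangeable sequence, but a guarantee of small thickness needs more. For i.i.d. data in $\mathcal P_M$ with fixed $M\ge2$, the best possible exponent is $3/7$, and it is $1/2$ under isotonicity. Example 1 also affects how a reported thickness should be read. The band can have thickness one because the outcome is almost determined by the covariate, even where training data are abundant.

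Our lower bounds concern conformal IDR rather than all calibrated predictive systems, and the distribution attaining the bound in Theorem 2 depends on $n$. We have not treated tied or partially ordered covariates, and we have not determined the logarithmic factor in Theorem 3.

## A Proofs

Constants $c,C>0$ may change from line to line and depend at most on $\varepsilon$. By invariance, we take the data to lie in $(0,1)^2$ and the thresholds in $[0,1]$. We write $N(R)$ for the number of training pairs in $R$. For an interval $I$, we write $N(I)=N(I\times[0,1])$ and denote its length by $|I|$.

### A.1 The band in terms of cumulative sums

We use the standard description of isotonic fits through minimizers of cumulative sums (Groeneboom, 1985). For a level $\alpha$ and a threshold $t$, put

$$
W_{\alpha,t}(I)=N(I\times(t,1])-\alpha N(I),\qquad W_{\alpha,t}(s)=W_{\alpha,t}(0,s].
$$

Call $s\in[0,1]$ a *left record* of $W$ if $W(u,s]<0$ for all $u<s$, and a *right record* if $W(s,u]\ge0$ for all $u>s$. Increments of $W_{\alpha,t}$ decrease in $\alpha$ and $t$. Thus left records persist when these parameters increase, and right records persist when they decrease.

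The leftmost minimizer $\tau(\alpha,t)$ of $W_{\alpha,t}$ is both the largest left record and the smallest right record. It is therefore increasing in both arguments.

Define

$$
H_t(\alpha)=\alpha+\min_{s\le x}W_{\alpha,t}(s)-\min_{s\ge x}W_{\alpha,t}(s)
=\alpha-\max_{a\le x}W_{\alpha,t}(a,x]-\min_{b\ge x}W_{\alpha,t}(x,b].
$$

This function of $\alpha$ is continuous and piecewise linear, with slopes between $1$ and $n+1$. The max–min formula (Barlow et al., 1972) states that

$$
f_z(t)=\max_{a\le x}\min_{b\ge x}\frac{z+N((a,b]\times(t,1])}{1+N(a,b]}. \tag{1}
$$

Hence $f_z(t)\ge\alpha$ if and only if $H_t(\alpha)\le z$, and

$$
[f_0(t),f_1(t)]=\{\alpha:0\le H_t(\alpha)\le1\}. \tag{2}
$$

In particular $1/(n+1)\le T_n\le1$, so it suffices to prove Theorems 2 and 3 for large $n$.

**Lemma 4.** *Let $k$ be a positive integer. If $T_n\ge3/k$, there are $t$ and $\alpha\in\{1/k,\dots,(k-1)/k\}$ with*

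$$
[\alpha-1/k,\alpha+1/k]\subseteq[f_0(t),f_1(t)]. \tag{3}
$$

*For any such pair, let $a$ and $b$ be the leftmost minimizers of $W_{\alpha,t}$ on $[0,x]$ and on $[x,1]$. Then $N(a,b]\le k-2$ and $|W_{\alpha,t}(a,b]|\le1$.*

*Proof.* At a maximizing threshold, $[f_0+1/k,f_1-1/k]$ has length at least $1/k$ and so contains a multiple of $1/k$. By (2), $W_{\alpha,t}(a,b]=\alpha-H_t(\alpha)\in[-1,1]$. Using $b$ in the minimum at level $\alpha+1/k$, and $a$ in the maximum at level $\alpha-1/k$, gives

$$
H_t(\alpha+1/k)-H_t(\alpha)\ge\frac{1+N(x,b]}k,\qquad
H_t(\alpha)-H_t(\alpha-1/k)\ge\frac{1+N(a,x]}k .
$$

The left sides sum to at most one. ∎

Let $\mathcal B_k$ be the event that (3) holds for some $t$ and some multiple $\alpha\le1/2$ of $1/k$. When $t$ is not an observed outcome, the reflection $(x,y)\mapsto(1-x,1-y)$ turns $[f_0(t),f_1(t)]$ into $[1-f_1(t),1-f_0(t)]$ at threshold $1-t$. So $T_n\ge3/k$ implies $\mathcal B_k$ for the original or the reflected data. Both $\mathcal P_M$ and $\mathcal P_M^\uparrow$ are closed under reflection.

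**Lemma 5.** *Suppose that the training outcomes are distinct. Let $\alpha\in[0,1]$, $h>0$ and $t'<t''$ satisfy $\tau(\alpha,t')\le x<\tau(\alpha,t'')$. With $a=\tau(\alpha-h,t')$ and $b=\tau(\alpha+h,t'')$,*

$$
T_n\ge\min\Big\{h,\ \frac1{2+2N(a,b]}\Big\}.
$$

*Proof.* We have $H_{t'}(\alpha)\le\alpha\le1$ and $H_{t''}(\alpha)>\alpha\ge0$. When $t$ passes an outcome, $H_t(\alpha)$ changes by at most one. Thus $H_t(\alpha)\in[0,1]$ for some $t\in[t',t'']$.

For $|\beta-\alpha|\le h$, the point $a\le x$ is a left record and $b>x$ is a right record of $W_{\beta,t}$. The minima defining $H_t(\beta)$ can therefore be restricted to $[a,b]$. So $H_t$ has Lipschitz constant $1+N(a,b]$ on $[\alpha-h,\alpha+h]$. Now apply (2), moving to the right of $\alpha$ if $H_t(\alpha)\le1/2$ and to the left otherwise. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Condition on the unordered set of $n+1$ pairs, from which the new pair is a uniform draw. Define $\widetilde W$ and $\widetilde\tau$ using all $n+1$ pairs.

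Fix $\alpha$, and let $s_0<\dots<s_m$ be the values of $\widetilde\tau(\alpha,\cdot)$, taken at thresholds $t_0<\dots<t_m$. Then

$$
\widetilde W_{\alpha,t_{i-1}}(s_{i-1},s_i]\ge0>\widetilde W_{\alpha,t_i}(s_{i-1},s_i].
$$

So each rectangle $(s_{i-1},s_i]\times(t_{i-1},t_i]$ contains a pair, and $m\le\ell$.

Suppose that $T_n\ge3/k$, and take $\alpha,t,a,b$ from Lemma 4. The difference $\widetilde W-W$ is zero on $[0,x)$ and constant on $[x,1]$, so $\widetilde\tau(\alpha,t)\in\{a,b\}$. Thus $x$ is within $k-1$ ranks of one of at most $k(\ell+1)$ points determined by the unordered sample. It follows that $\mathbb P(T_n\ge3/k)\le4k^2\,\mathbb E\ell/(n+1)$. For $0<\delta\le1$, taking $k=\lceil3/\delta\rceil\le4/\delta$ gives

$$
\mathbb P(T_n\ge\delta)\le\min\Big\{1,\ \frac{64\,\mathbb E\ell}{(n+1)\delta^2}\Big\}.
$$

Integration over $\delta$ proves the bound.

*Lower bound.* Put $k=\lceil\sqrt{(n+1)/(K-1)}\,\rceil$. Divide $n+1$ ordered covariates into consecutive groups of size $k$, numbered from zero, and a remainder. There are at most $(K-1)k$ groups, and they contain at least half of the points. In group $jk+i$, where $0\le i<k$, give the first $i$ points outcome $j+1$ and the others outcome $j$. Give the remainder outcome $K-1$, and permute the pairs uniformly.

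Suppose that the new point is in group $jk+i$, and use the threshold $j+1/2$. Labels decrease within groups and the group means increase, so the fit with the true label is $i/k$.

If the true label is zero, change it to one. Every interval that starts at the beginning of the group and contains $x$ then has mean at least $(i+1)/k$. If the true label is one, change it to zero. Every interval that ends at the end of the group and contains $x$ then has mean at most $(i-1)/k$. In both cases (1) gives $T_n\ge1/k$. Hence $\mathbb E\,T_n\ge1/(2k)\ge\frac16\sqrt{K/(n+1)}$. ∎

### A.3 Proof of the lower bound in Theorem 2

Let $B\ge1$ be an integer, let $n'=n/B$, and let $\kappa$ be a large absolute constant. Take $(X,Y)$ from Example 2 with $p=\kappa J^3/n'$, assumed to be at most $1/8$. Let $P$ be the law of $((G+X)/B,(G+Y)/B)$, where $G$ is independent and uniform on $\{0,\dots,B-1\}$. Its conditional density is at most

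$$
B\max\{2,4p\sqrt J\}. \tag{4}
$$

We show that $\mathbb E\,T_n\ge cJ^2/n'$. We work in the coordinates of Example 2 for the diagonal square containing the new point. For thresholds in this square and levels in $[0,1]$, the process $W$ decreases before the square and increases after it.

*Step 1: locating the minimizer.* Fix a window $j$, and put

$$
s_i=\frac{jJ+i}{J^2},\qquad \alpha_i=p\Big(1+\frac jJ\Big)+q\Big(1-\frac iJ\Big).
$$

We claim that, if $J/4\le i\le3J/4$ and $|\beta-\alpha_i|\le p/(8J)$, then

$$
\mathbb P\big(|\tau(\beta,t_i)-s_i|\ge J^{-2}\big)\le C/\kappa. \tag{5}
$$

Write $W=W_{\beta,t_i}$. In cell $i'$ of window $j'$, the conditional mean of $\mathbf 1\{Y>t_i\}-\beta$ is

$$
\frac{p(j'-j)}J+q\Big(\mathbf 1\{i'\ge i\}-1+\frac iJ\Big)+(\alpha_i-\beta).
$$

Take the oriented integral from $s_i$ to a point $s=s_i\pm d/J^2$ of the square, measuring length in cells.

- The first term contributes at least $(p/J)(d-3J/4)_+$.
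- The second contributes a nonnegative function of $d$ with period $J$. It is at least $(q/4)\min\{d,J-d\}$ for $d\le J$.
- The third contributes at least $-pd/(8J)$.

Since $q/4\ge p/J$, the first two contributions sum to at least $pd/(4J)$ for every $d$. Multiplying by $n'/J^2$ gives

$$
\mathbb E\{W(s)-W(s_i)\}\ge
\begin{cases}
\kappa\sqrt J\,d/8, & d\le J/2,\\
\kappa d/8, & \text{for all } d.
\end{cases}
$$

Within the square, $\mathbb E[(\mathbf 1\{Y>t_i\}-\beta)^2\mid X]\le Cp$. Symmetrize, and apply Doob's inequality to the random signs in the order of the covariates. This shows that the largest absolute value of the centred increment $W(s)-W(s_i)$, over distances up to $2d$ cells, has second moment at most $Cn'pd/J^2=C\kappa Jd$.

By Markov's inequality, the probability that $W(s)\le W(s_i)$ at some distance in $[d,2d]$ is at most $C/(\kappa d)$ if $d\le J/4$, and at most $CJ/(\kappa d)$ otherwise. Summing over $d=1,2,4,\dots$ proves (5).

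*Step 2: passing the new covariate.* With probability at least $1/4$, we have $x\in[s_i,s_{i+1})$ for some window and some $J/3\le i\le2J/3$. Condition on such an $x$, and put $\alpha=\alpha_i$ and $h=p/(16J)$. Because $J\ge1024$, we have $2q/J\le h$. Hence (5) applies to the four pairs

$$
(\alpha-h,t_{i-1}),\quad(\alpha,t_{i-1}),\quad(\alpha,t_{i+2}),\quad(\alpha+h,t_{i+2}).
$$

For large $\kappa$, with probability at least $3/4$ the first two minimizers lie in $(s_{i-2},s_i)$ and the last two in $(s_{i+1},s_{i+3})$. Also, $N(s_{i-2},s_{i+3}]\le20n'/J^2$ with probability at least $3/4$. Since $h=\kappa J^2/(16n')$ and $n'\ge J^2$, Lemma 5 gives $T_n\ge J^2/(42n')$ when both events occur. Thus $\mathbb E\,T_n\ge cJ^2B/n$.

*Step 3: choosing the parameters.* Take $c_0\in(0,1)$ with $\kappa c_0^3\le1/16$.

If $M\le n^{1/6}$, let $B=1$ and $J=\lfloor c_0(nM)^{2/7}\rfloor$. Then $p\le1/16$ and $4p\sqrt J\le M$, while $J^2B/n\asymp M^{4/7}n^{-3/7}$.

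If $M>n^{1/6}$, let $B=\lceil(M^6/n)^{1/5}\rceil$ and $J=\lfloor c_0(n/M)^{2/5}\rfloor$. Then $p\le1/8$, $4Bp\sqrt J\le M$ and $2B\le4M(M/n)^{1/5}$, while $J^2B/n\asymp(M/n)^{2/5}$.

In both cases, for large $n$, we have $J\ge1024$ and (4) is at most $M$. ∎

### A.4 Proof of the upper bound in Theorem 2

Put $L=\log n$. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. For an i.i.d. sample of size $d\le n$ from $P$, with probability at least $1-n^{-10}$, every axis-parallel rectangle $R$ satisfies

$$
\big|\sqrt{N(R)}-\sqrt{d\,P(R)}\big|\le C\sqrt L. \tag{6}
$$

Let $\mathcal E$ be this event for the training sample. On $\mathcal E$, we have $|N(R)-nP(R)|\le nP(R)/100+CL$.

**Boxes and ties.** We treat all pairs $(\alpha,t)$ in a box $Q=[\alpha_0,\alpha_1]\times[t_0,t_1]$ together. Assume that $0<\alpha_0\le\alpha_1\le1/2$ and

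$$
\alpha_1-\alpha_0+M(t_1-t_0)\le\gamma\alpha_1,\qquad n^{-1/2}\le\gamma\le L^{-2}. \tag{7}
$$

Let $W^+=W_{\alpha_0,t_0}$ and $W^-=W_{\alpha_1,t_1}$, and let $\Delta=W^+-W^-$, which is a nonnegative measure. Define the deterministic measures

$$
\mu(I)=nP(I\times(t_1,1]),\qquad \rho(I)=\mu(I)+\alpha_1n|I|,\qquad \overline W(I)=\mu(I)-\alpha_1n|I|.
$$

We call $\rho(a,b]$ the $\rho$-distance between $a$ and $b$. Note that $|\overline W(I)|\le\rho(I)$ and $\mathbb E\Delta(I)\le\gamma\rho(I)$. On $\mathcal E$, all intervals satisfy

$$
\Delta(I)\le2\gamma\rho(I)+CL,\qquad |W^-(I)-\overline W(I)|\le\rho(I)/100+CL. \tag{8}
$$

For $\sigma\in\{0,1,2\}$, define the records with slack $\sigma$ by

$$
R^-_\sigma=\{s:W^-(u,s]<\sigma\ \text{for all }u<s\},\qquad
R^+_\sigma=\{s:W^+(s,u]\ge-\sigma\ \text{for all }u>s\},
$$

and put $V_\sigma=R^-_\sigma\cap R^+_\sigma$. These sets increase with $\sigma$, and $V_0$ contains $\tau(\alpha,t)$ for all $(\alpha,t)\in Q$.

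For $\sigma\in\{0,1\}$, a *$\sigma$-tie* is an interval $[a,b]$ with $a\in R^-_\sigma\cap V_2$ and $b\in R^+_\sigma\cap V_2$. If $(\alpha,t)\in Q$, the interval in Lemma 4 is a $0$-tie. Indeed, its endpoints are a left and a right record of $W_{\alpha,t}$, and the value at each is within one of the minimum.

We need three facts.

(F1) *If $a\le b$, $a\in R^-_\sigma$ and $b\in R^+_\sigma$, then $[a,b]$ meets $V_\sigma$.* Let $s$ be the leftmost minimizer of $W^-$ on $[a,b]$. Then $s\in R^-_\sigma$. Also $W^+(s,u]\ge W^-(s,u]\ge0$ for $s<u\le b$, so $s\in R^+_\sigma$.

(F2) *If $s\in V_2$ lies in a closed interval $I$, then $W^-(s)\le\min_IW^-+2+\Delta(I)$.* Use $s\in R_2^-$ for points to the left of $s$, and $s\in R_2^+$ for points to its right.

(F3) *On $\mathcal E$, any $a\le b$ in $V_2$ satisfy $|\overline W(a,b]|\le\rho(a,b]/50+CL$.* This follows from $-2-\Delta(a,b]\le W^-(a,b]\le2$ and (8).

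Let $\mathcal N_\sigma(v)\ge1$ be the largest size of a subset of $V_\sigma$ with pairwise $\rho$-distances at least $v$. At scale $v$, use the grid of points $s$ for which $\rho(0,s]$ is a multiple of $v/20$. The *core* of a tie with $v\le\rho(a,b]<2v$ is the largest interval $(g,g']\subseteq(a,b]$ with endpoints on the grid. Let $Z_\sigma(v)$ be the number of distinct cores of such $\sigma$-ties.

**Lemma 6.** *For $L^2\le v\le\gamma^{-2}$ and $\sigma\in\{0,1\}$,*

$$
\mathbb EZ_\sigma(v)\le C\,\frac{\gamma v+L}{\sqrt v}\,\mathbb E\mathcal N_\sigma(2v),
\qquad
\mathbb EZ_0(v)\le C\,\frac{\gamma v+1}{\sqrt v}\,\mathbb E\mathcal N_1(2v).
$$

*Proof.* Call a grid interval $I$ *balanced* if $0.9v\le\rho(I)\le2v$ and $|\overline W(I)|\le\rho(I)/6$. This property is deterministic. On $\mathcal E$, a tie at scale $v$ has $|\overline W(a,b]|\le v/20$ by (F3). Passing to its core removes $\rho$-mass at most $v/10$. So on $\mathcal E$ every core is balanced.

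Fix a balanced $I=(g,g']$. Then $\mu(I)\ge v/3$ and $\mu(I)\le\frac75\alpha_1n|I|\le0.7n|I|$. Extend $I$ by one grid step on each side, within $[0,1]$, to obtain $I^*=[g_-,g_+]$. Let $A_\sigma(I)$ be the event that $R^-_\sigma$ meets $[g_-,g]$ and $R^+_\sigma$ meets $[g',g_+]$. This event depends only on pairs whose covariate is outside $I$. Put

$$
\Gamma=\min_{[g',g_+]}W^--\min_{[g_-,g]}W^- .
$$

If $I$ is the core of a $\sigma$-tie, then $A_\sigma(I)$ occurs, and $|\Gamma|\le2+\Delta(I^*)$ by (F2).

Let $D=I\times([0,t_0]\cup(t_1,1])$. Condition on the indices of the training pairs in $D$, and on the values of all other training pairs. Then $\Xi=N(I\times(t_1,1])$ is binomial, with $N(D)$ trials and success probability

$$
\frac{\mu(I)}{nP(D)}\le\frac{0.7}{1-\gamma}\le0.8 .
$$

The conditioning determines $A_\sigma(I)$, $\Delta(I^*)$, $N(D)$ and $\Gamma-\Xi$.

The event $\mathcal E$ implies $N(D)\ge nP(D)/2$. Whenever this inequality holds, the conditional variance of $\Xi$ is at least $\mu(I)/10\ge v/30$. Each value of a binomial variable with such a variance has probability at most $C/\sqrt v$. Therefore

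$$
\mathbb P(\mathcal E,\ I\text{ is the core of a }\sigma\text{-tie})
\le\frac C{\sqrt v}\,\mathbb E\big[(1+\Delta(I^*))\mathbf 1_{A_\sigma(I)}\big]. \tag{9}
$$

By (F1), $A_\sigma(I)$ implies that $I^*$ meets $V_\sigma$. It is then within $\rho$-distance $2v$ of a point in a fixed maximal $2v$-separated subset of $V_\sigma$. Each such point accounts for a bounded number of intervals, so

$$
\sum_I\mathbf 1_{A_\sigma(I)}\le C\mathcal N_\sigma(2v). \tag{10}
$$

The first assertion follows from (8), (9) and (10). The event $\mathcal E^c$ contributes at most $Cn^{-8}$, since there are at most $Cn$ intervals and $\Delta\le2n$. This is absorbed in the bounds.

For the second assertion, write $\Delta(I^*)=\sum_j\varphi(X_j,Y_j)$ with $\varphi\ge0$. Replacing pair $j$ by an independent copy changes every increment of $W^\pm$ by at most one. So $A_0(I)$ implies $A_1(I)$ for the modified sample, and the latter event is independent of $(X_j,Y_j)$. Summing over $j$ gives

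$$
\mathbb E[\Delta(I^*)\mathbf 1_{A_0(I)}]\le\mathbb E\Delta(I^*)\,\mathbb P(A_1(I))\le3\gamma v\,\mathbb P(A_1(I)).
$$

Now use (9) with $\sigma=0$ and (10) with $\sigma=1$. ∎

**Lemma 7.** *For $v\ge1$, let $\mathcal U_Q(v)$ be the union of the $0$-ties of $\rho$-length at most $v$. Its Lebesgue measure satisfies*

$$
\alpha_1n\,\mathbb E|\mathcal U_Q(v)|\le C\big(L^2+L\sqrt v+\gamma v^{3/2}\big)\,\mathbb E\mathcal N_0(\gamma^{-2}), \tag{11}
$$

$$
\alpha_1n\,\mathbb E|\mathcal U_Q(v)|\le C\big(L^2+\sqrt v+\gamma v^{3/2}\big)\,\mathbb E\mathcal N_1(\gamma^{-2}). \tag{12}
$$

*Proof.* Consider the scales $u=2^{-i}\gamma^{-2}\ge L^2$, $i\ge0$, and let $u_0<2L^2$ be the smallest. In a largest $u$-separated subset of $V_\sigma$, consecutive points at distance less than $2u$ form $\sigma$-ties with distinct cores. Deleting their right endpoints leaves a $2u$-separated set. Thus

$$
\mathcal N_\sigma(u)\le\mathcal N_\sigma(2u)+Z_\sigma(u).
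$$

Since $\sum_u(\gamma\sqrt u+L/\sqrt u)\le C$, iterating the first bound of Lemma 6 gives $\mathbb E\mathcal N_\sigma(u)\le C\,\mathbb E\mathcal N_\sigma(\gamma^{-2})$ at every scale.

Every $0$-tie meets $V_0$ by (F1). We bound the $\rho$-mass covered by ties in three ranges of $\rho$-length.

- Ties shorter than $u_0$ cover at most $Cu_0\mathcal N_0(u_0)$.
- For each scale $u<\gamma^{-2}$ with $u\le v$, ties with length in $[u,2u)$ cover at most $3uZ_0(u)$.
- If $v\ge\gamma^{-2}$, the remaining ties cover at most $Cv\,\mathcal N_0(\gamma^{-2})\le C\gamma v^{3/2}\mathcal N_0(\gamma^{-2})$.

Sum these bounds, using the first part of Lemma 6 for (11), and the second part together with $\mathcal N_0\le\mathcal N_1$ for (12). Finally, $\rho$ dominates $\alpha_1n$ times Lebesgue measure. ∎

**The coarsest scale.** On $\mathcal E$, (F3) gives $\rho(a,b]\le3\alpha_1n(b-a)+CL$ for $a\le b$ in $V_2$. Also $V_0\subseteq[\tau(\alpha_0,t_0),\tau(\alpha_1,t_1)]$. Hence

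$$
\mathbb E\mathcal N_0(\gamma^{-2})\le C+C\gamma^2\alpha_1n\,\mathbb E\{\tau(\alpha_1,t_1)-\tau(\alpha_0,t_0)\}. \tag{13}
$$

Next let $h\ge c\gamma\alpha_1$. If $s\in V_1$ exceeds $\tau'=\tau(\alpha_1+h,t_1)$, then

$$
0\le W_{\alpha_1+h,t_1}(\tau',s]<1-hN(\tau',s].
$$

On $\mathcal E$, this gives $s-\tau'\le C(1/h+L)/n$. The same argument applies to the left of $\tau(\alpha_0-h,t_0)$. Since $\gamma^2\alpha_1(1/h+L)\le C$, we obtain

$$
\mathbb E\mathcal N_1(\gamma^{-2})\le C+C\gamma^2\alpha_1n\,\mathbb E\{\tau(\alpha_1+h,t_1)-\tau(\alpha_0-h,t_0)\}. \tag{14}
$$

**Summing over boxes.** Write $r=r(n,M)$, so that $r\ge(M/n)^{3/7}$, and fix an integer $3\le k\le1/r$. For $\lambda\in\{1/2,1/4,\dots\}$ with $\lambda\ge1/k$, let $\mathcal B_{k,\lambda}$ be the event that $\mathcal B_k$ holds with a level $\alpha\in(\lambda/2,\lambda]$.

Cover the possible pairs $(\alpha,t)$ by boxes satisfying (7), with $\alpha_1\in[\lambda/2,\lambda]$. The interval of Lemma 4 contains $x$, and $(a,b]$ holds at most $k$ training points, of which at most $\lambda k+1$ have label one. On $\mathcal E$, it is therefore a $0$-tie of $\rho$-length at most $v=C(\lambda k+L)$ for one of the boxes. As $x$ is uniform and independent of the training data,

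$$
\mathbb P(\mathcal B_{k,\lambda}\cap\mathcal E)\le\sum_Q\mathbb E|\mathcal U_Q(v)|.
$$

We use two coverings.

*First covering.* Let $\gamma=\{M/(\lambda^2n)\}^{1/3}$. Then $n^{-1/3}\le\gamma\le(M/n)^{1/21}\le L^{-2}$. For each of the at most $\lambda k$ possible levels $\alpha$, divide $\{\alpha\}\times[0,1]$ into $\lceil2M/(\gamma\lambda)\rceil$ equal boxes. These satisfy (7).

For each level, the differences in (13) telescope. So the right sides of (13) sum to at most

$$
C\Big(\frac M{\gamma\lambda}+\gamma^2\lambda n\Big)\le\frac{CM}{\gamma\lambda}.
$$

By (11) and $\lambda k\ge1$,

$$
\begin{aligned}
\mathbb P(\mathcal B_{k,\lambda}\cap\mathcal E)
&\le\frac C{\lambda n}\cdot\lambda k\cdot\frac M{\gamma\lambda}\Big\{\gamma(\lambda k)^{3/2}+L^2\sqrt{\lambda k}\Big\}\\
&=C\,\frac Mn\,k^{5/2}\lambda^{1/2}+CL^2\Big(\frac Mn\Big)^{2/3}k^{3/2}\lambda^{1/6}.
\end{aligned}\tag{15}
$$

*Second covering.* Suppose that $\lambda k\ge(\lambda n)^{1/3}$, and let $\gamma=(\lambda n)^{-1/3}\in[n^{-1/3},n^{-4/21}]$. Divide $[\lambda/2,\lambda]$ into $m_1=\lceil2/\gamma\rceil$ intervals of equal length $h$. Divide $[0,1]$ into $m_2=\lceil4M/(\gamma\lambda)\rceil$ equal intervals. The product boxes satisfy (7).

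When the differences in (14) are summed over this grid, at most $m_1+3m_2$ positive terms remain uncancelled, and each is at most one. So the right sides of (14) sum to at most

$$
C(m_1m_2+\gamma^2\lambda n\,m_2)\le\frac{CM}{\gamma^2\lambda}.
$$

Since $\lambda k\ge1/\gamma\ge n^{4/21}$, the factor in parentheses in (12) is at most $C\gamma(\lambda k)^{3/2}$. Thus

$$
\mathbb P(\mathcal B_{k,\lambda}\cap\mathcal E)
\le\frac C{\lambda n}\cdot\frac M{\gamma^2\lambda}\cdot\gamma(\lambda k)^{3/2}
=C\,\frac Mn\,k^{3/2}n^{1/3}\lambda^{-1/6}. \tag{16}
$$

*Conclusion.* The second covering applies exactly when $\lambda\ge\lambda_*=n^{1/2}k^{-3/2}$. Use (15) below $\lambda_*$ and (16) otherwise. The sums over $\lambda$ are geometric. Including the reflected data, we obtain

$$
\mathbb P(T_n\ge3/k)\le C\min\Big\{\frac{Mk^{7/4}}{n^{3/4}},\ \frac{Mk^{5/2}}n\Big\}+CL^2\Big(\frac Mn\Big)^{2/3}k^{3/2}+2n^{-10}.
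$$

If $M\le n^{1/6}$, the first entry of the minimum equals $(kr)^{7/4}$. Otherwise the second equals $(kr)^{5/2}$. Also, $M\le n^{1-\varepsilon}$ implies

$$
L^2(M/n)^{2/3}\le C(M/n)^{9/14}\le Cr^{3/2}.
$$

Hence $\mathbb P(T_n\ge3/k)\le C(kr)^{3/2}$, and this bound is trivial for $k>1/r$. Taking $k=\lceil3/\delta\rceil$ gives the tail bound in Theorem 2, and integration gives $\mathbb E\,T_n\le Cr$. ∎

### A.5 Proof of Theorem 3

Write $p_t(x)=P(Y>t\mid X=x)$. For $m\ge1$, call $x$ *$m$-regular* if $x_\pm=x\pm m/n$ lie in $[0,1]$ and, for every $t$,

$$
\sqrt{p_t(x_+)}-\sqrt{p_t(x_-)}\le m^{-1/2},\qquad
\sqrt{1-p_t(x_-)}-\sqrt{1-p_t(x_+)}\le m^{-1/2}. \tag{17}
$$

**Lemma 8.** *Let the data be i.i.d. with $X$ uniform, and let $p_t(x)$ be continuous in $t$ and increasing in $x$. If $x$ is $m$-regular, then $\mathbb E(T_n\mid X_{n+1}=x)\le CL^{10}/m$.*

*Proof.* By reflection and integration of the tail, it suffices to show that $\mathbb P(\mathcal B_k\mid X_{n+1}=x)\le CL^9k/m$. We may assume that $m\ge L^9k$.

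*Step 1: reduction to i.i.d. random walks.* The marks $U_j=p_{Y_j}(X_j)$ are i.i.d. uniform and independent of the covariates. They satisfy

$$
\mathbf 1\{U_j<p_t(X_j)\}\le\mathbf 1\{Y_j>t\}\le\mathbf 1\{U_j\le p_t(X_j)\}.
$$

List the marks to the right and to the left of $x$ in order of distance, and extend both lists by independent uniforms. This gives two independent i.i.d. sequences $(U_j^+)$ and $(U_j^-)$. Put $S^\pm_d(q)=\sum_{j\le d}(\mathbf 1\{U_j^\pm\le q\}-q)$. Outside an event of probability $n^{-8}$, the event $\mathcal E$ holds and (6) holds for every initial segment of either list of length at most $n$. Assume this.

Take $\alpha\le1/2$, $t$, $a$ and $b$ as in Lemma 4, and let $q_\pm=p_t(x_\pm)$. We have $b-a\le m/(2n)$, $W_{\alpha,t}(b,x_+]\ge0$ and $W_{\alpha,t}(x_-,a]\le0$. So (6) gives

$$
\sqrt{q_+}\ge\sqrt\alpha-C\sqrt{L/m},\qquad \sqrt{q_-}\le\sqrt\alpha+C\sqrt{L/m}.
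$$

With (17) and $\alpha m\ge L^9$, it follows that $|q_\pm-\alpha|\le C\sqrt{\alpha L/m}\le C\alpha L^{-4}$.

Choose $q$ with $|q-\alpha|\le\alpha L^{-3}$ from a fixed geometric grid in $[1/(2k),1/2]$ that has at most $CL^4$ points. Let $m'=\lfloor m/L^3\rfloor\ge k$. The first $m'$ points on either side of $x$ lie between $x_-$ and $x_+$.

For $d\le m'$, let $w_d$ be the increment of $W_{\alpha,t}$ over the first $d$ points to the right of $x$. Their labels lie between $\mathbf 1\{U_j^+<q_-\}$ and $\mathbf 1\{U_j^+\le q_+\}$. Apply (6) to the intervals between $q$ and $q_\pm$, and use $d|q_\pm-\alpha|\le C\sqrt{qd}/L$. This gives

$$
|w_d-S_d^+(q)|\le C(\sqrt{qd}/L+L).
$$

The minimum of $w_d$ is attained at $d=N(x,b]\le k$, where $w_d\ge-CL\sqrt{qk}$ by (6). Consequently $S=S^+(q)$ satisfies

$$
S_d\ge-A-\eta\sqrt{qd}\quad\text{for all }d\le m',\qquad A=CL\sqrt{qk},\quad\eta=C/L. \tag{18}
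$$

The same argument on the left gives (18) for $S=-S^-(q)$.

*Step 2: the probability of (18).* Fix $q$ and either walk. Let $\theta$ be the first time at which the inequality in (18) fails, and put $\psi(d)=\sqrt{qd}\,\mathbb P(\theta>d)$. The steps are centred and bounded by one, so $\mathbb ES_{\theta\wedge d}=0$ and

$$
\mathbb E[(S_d)_+\mathbf 1\{\theta>d\}]\le\mathbb E(S_{\theta\wedge d})_-\le A+1+\eta\,\mathbb E\sqrt{q(\theta\wedge d)}.
$$

Increasing functions of independent variables are nonnegatively correlated (Harris, 1960). The left side is therefore at least $\mathbb E(S_d)_+\,\mathbb P(\theta>d)$. If $qd\ge1$, the second and fourth moments of $S_d$ give $\mathbb E(S_d)_+\ge c\sqrt{qd}$. If $qd<1$, then $\psi(d)\le1$. Using $\mathbb E\sqrt{\theta\wedge d}\le1+\sum_{i=1}^{d-1}\mathbb P(\theta>i)/\sqrt i$, we find in both cases that

$$
\psi(d)\le CA+C\eta\sum_{i=1}^{d-1}\frac{\psi(i)}i .
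$$

By induction, $\psi(m')\le CA\prod_{i<m'}(1+C\eta/i)\le CA$.

The two walks are independent. A union bound over $q$ now gives

$$
\mathbb P(\mathcal B_k\mid X_{n+1}=x)\le CL^4\cdot\frac{L^2k}{m'}+n^{-8}\le\frac{CL^9k}m .\qquad∎
$$

*Upper bound in Theorem 3.* We first bound the measure of the points that are not $m$-regular. The function

$$
\Psi(x)=\int_0^1\log\{p_s(x)+1/m\}\,ds
$$

is increasing, and its total increase is at most $\log(m+1)$. Suppose that the first inequality in (17) fails at $t$. Put $q_\pm=p_t(x_\pm)$ and $\delta=q_+-q_-$. Then $q_+\ge1/m$ and $\delta^2\ge q_+/m$.

The interval $[t,t+\delta/(2M)]$ lies in $[0,1]$, because $q_+\le M(1-t)$. For $s$ in this interval, $p_s(x_+)\ge q_-+\delta/2$ and $p_s(x_-)\le q_-$. Thus

$$
\Psi(x_+)-\Psi(x_-)\ge\frac\delta{2M}\cdot\frac\delta{4q_+}\ge\frac1{8Mm}.
$$

The left side has integral at most $(2m/n)\log(m+1)$ over $x$. The second inequality in (17) is handled by reflection, and the boundary points have measure at most $2m/n$. So the points that are not $m$-regular have measure at most $CMm^2L/n$.

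Let $m_*$ be the largest power of two not exceeding $\sqrt{n/M}$. At each $x$, apply Lemma 8 with the largest $m\in\{1,2,4,\dots,m_*\}$ for which $x$ is $m$-regular, and use $T_n\le1$ if there is none. If $m<m_*$, then $x$ is not $2m$-regular. Therefore

$$
\mathbb E\,T_n\le\frac{CL^{10}}{m_*}+\sum_{m=1,2,4,\dots,m_*}\frac{CL^{10}}m\cdot\frac{Mm^2L}n\le CL^{11}\sqrt{M/n}.
$$

*Lower bound in Theorem 3.* Let $Y=(1-1/M)X+\xi/M$, with $X$ and $\xi$ independent and uniform. This law belongs to $\mathcal P_M^\uparrow$. For $x\le1/2$, take $t=(1-1/M)x+1/M$. All labels to the left of $x$ vanish, so $f_0(t)=0$. To the right, $p_t(x+d)=\min\{1,(M-1)d\}$.

Put $d_0=\kappa/\sqrt{nM}$ for a large constant $\kappa$, so that $Md_0\le1$ for large $n$. For $d=2^id_0\le1-x$, the number of ones in $(x,x+d]$ has mean at least $ndMd_0/8=2^i\kappa^2/8$. By Chebyshev's inequality and a sum over $i\ge0$, with probability at least $1/2$ all these $d$ satisfy

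$$
N((x,x+d]\times(t,1])\ge ndMd_0/16,\qquad N(x,x+2d]\le4nd .
$$

On this event, taking $a=x$ in (1) gives

$$
f_1(t)\ge\min\Big\{\frac{Md_0}{64},\ \frac1{1+4nd_0}\Big\}\ge c\sqrt{M/n}.\qquad∎
$$

*Proof of the bound in Remark 3.1.* After making $X$ uniform, $p_t(x)=\Phi(\Phi^{-1}(x)-t)$, where $\Phi$ is the standard normal distribution function. The functions $\sqrt\Phi$ and $\sqrt{1-\Phi}$ are Lipschitz, and $(\Phi^{-1})'(x)\le C/u$ with $u=\min\{x,1-x\}$. So $x$ is $m$-regular for $m=c(nu)^{2/3}$, provided that this is at least one. Lemma 8 gives $\mathbb E(T_n\mid X_{n+1}=x)\le CL^{10}(nu)^{-2/3}$, and this bound is trivial when $m<1$. Integrating over $x$ proves the claim. ∎
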